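# Non-Sensitive Values Are Almost Free: A Nearly Lossless LDP-to-ULDP Transformation for Non-Interactive Frequency Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-optimized LDP (ULDP) gives the protection of Local Differential Privacy (LDP) to $s$ sensitive values out of $d$, and allows the others to be disclosed. He et al. showed how to convert LDP mechanisms into ULDP mechanisms, and proved that order-optimality survives when the mechanism is pure. Yoon et al. later found the optimal leading constant as the number of users $n$ tends to infinity with $d$ fixed.

We give a transformation with a guarantee at every sample size. It accepts any non-interactive $\varepsilon$-LDP protocol with finitely many outputs on $s\ge2$ values, with an arbitrary decoder. The worst-case Mean Squared Error (MSE) grows by a factor of at most $\frac{s+1}{s-1}$, for all $n$, $d$ and $\varepsilon$. No transformation can guarantee a factor below $\frac{s}{s-1}$.

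We also show that the loss can vanish. Suppose that the data are i.i.d. and all users run one mechanism. If $e^{2\varepsilon}<(s-1)(s-2)/2$, the minimax MSE under ULDP equals the minimax MSE under LDP on $s$ values, for every $n\ge n_0(s,\varepsilon)$ and every $d$. Above this threshold, equality fails for all large $n$.

## 1 Introduction

Local Differential Privacy (LDP) [1] lets a server learn statistics from users who do not trust it, because every record is randomized before it is sent. It protects all values equally, although often only some of them need protection. Utility-optimized LDP (ULDP) [2] keeps the guarantee for $s$ sensitive values and permits reports that disclose any of the other $d-s$ values.

Frequency estimation is well studied under LDP, so it is natural to reuse that work through a general transformation. He, Zhu, Liu, Pan and Dong [3] proposed one, called GLUTF. Their main utility result [3, Theorem 6] states that an order-optimal *pure* mechanism, in the sense of [4], remains order-optimal. It concerns one linear estimator and holds up to constant factors. For non-pure mechanisms they obtain an approximate variance formula.

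The sharpest earlier result is due to Yoon, Park, Nam and Lee [5]. For i.i.d. data, they determine the leading constant of the minimax MSE as $n\to\infty$ with $d$, $s$ and $\varepsilon$ fixed. It equals the LDP constant for $s$ values when $e^{2\varepsilon}\le(s-1)(s-2)/2$. Their optimal schemes combine block designs with linear estimators.

Neither result says what the non-sensitive values cost at a given sample size, and there are two obstacles to finding out. First, accurate decoders at finite $n$ are typically biased and nonlinear [6], so there is no variance formula to work with. Second, the obvious estimate of the non-sensitive frequencies counts the disclosed reports. Its error can far exceed that of the original protocol when disclosures are rare.

We overcome both by using the LDP decoder to estimate the non-sensitive frequencies too. From one round of ULDP reports, the server can reproduce the LDP protocol on *every* relabeling of the non-sensitive values as sensitive ones. It decodes a family of such relabelings and combines the answers by least squares.

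Our results concern non-interactive protocols with finite output sets and $s\ge2$:

- **A nearly lossless transformation.** For every protocol and all $n,d,\varepsilon$, the worst-case MSE grows by a factor of at most $\frac{s+1}{s-1}$, and unbiasedness is preserved (Theorem 2). This holds for both fixed and i.i.d. data. The same factor holds for the expected maximum error (Theorem 4).
- **Limits of transformations.** No factor below $\frac{s}{s-1}$ is valid for all $n,d,\varepsilon$. Our factor is the best possible for transformations that leave the protocol unchanged on sensitive data (Theorem 3).
- **No loss for linear decoders.** When users share one mechanism and the decoder is linear and unbiased, the factor is $1$ under a mild explicit condition (Theorem 5).
- **Exact equality of minimax risks.** In the model of [5], for $e^{2\varepsilon}<(s-1)(s-2)/2$, we strengthen their equality of limits to an equality at each $n\ge n_0(s,\varepsilon)$, for all $d$ at once. The threshold cannot be raised (Theorem 6).

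## 2 Preliminaries

### 2.1 Problem Definition and Notations

The domain $X=\{1,\dots,d\}$ consists of the sensitive set $X_S=\{1,\dots,s\}$ and the non-sensitive set $X_N$, with $2\le s<d$. User $i$ holds $x_i\in X$, and the server estimates a probability vector $c$. We consider two models.

- In the **frequency model** of [3], the data are fixed and $c$ is their empirical distribution.
- In the **sampling model** of [5], the data are i.i.d. with law $c$.

Statements apply to both models unless one is named.

We write $a=e^\varepsilon-1$ and $\theta=\sum_{x\in X_N}c_x$. The vector $u$ is the uniform distribution on $X_S$, and $e_x$ is a standard basis vector. The two blocks of $v\in\mathbb R^d$ are $v_S$ and $v_N$. Vectors in $\mathbb R^s$ are padded with zeros when needed. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{Var}$ denotes the trace of a covariance matrix.

A *mechanism* $Q$ assigns to each input $x$ a distribution $Q_x$ on a finite set $Y$. We discard outputs that never occur. In a *protocol*, each user independently applies a mechanism, and the server applies a *decoder* to the reports. The mechanisms may differ between users. They and the decoder may depend on public coins, in which case privacy is required for each value of the coins. A protocol is *homogeneous* if all users run one mechanism and there are no public coins.

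### 2.2 LDP and Utility-Optimized LDP

**Definition 1** ([1]). A mechanism $Q$ is $\varepsilon$-LDP if $Q_x(y)\le e^\varepsilon Q_{x'}(y)$ for all $x,x',y$.

**Definition 2** ([2]). A mechanism $W$ on $X$ is $\varepsilon$-ULDP if its outputs split into a protected set $Y_P$ and an invertible set $Y_I$ such that:

1. each $y\in Y_I$ has positive probability under exactly one input, which lies in $X_N$;
2. $W_x(y)\le e^\varepsilon W_{x'}(y)$ for all $x,x'\in X$ and $y\in Y_P$.

Throughout, $\varepsilon>0$, LDP protocols have domain $X_S$, and ULDP protocols have domain $X$.

### 2.3 Utility Metrics

The MSE of an estimate $\hat c$ is $E\|\hat c-c\|^2$. The *risk* $R(\Pi)$ of a protocol $\Pi$ is its largest MSE over all datasets, or over all distributions in the sampling model. By convexity, averaging out a decoder's private coins does not increase its error.

When discussing MSE, we assume that the coordinates of each estimate sum to one. Projection onto this hyperplane does not increase the error and preserves unbiasedness.

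Let $R_L(n,s,\varepsilon)$ and $R_U(n,d,s,\varepsilon)$ be the infima of the risk over homogeneous LDP and ULDP protocols, with arbitrary decoders. A ULDP mechanism restricted to $X_S$ is LDP, so $R_L\le R_U$.

## 3 A Nearly Lossless LDP-to-ULDP Transformation Framework

The transformation needs the probabilities of the LDP mechanisms, but it uses the decoder only as a black box.

### 3.1 Perturbation

For an $\varepsilon$-LDP mechanism $Q$, define
$$m(y)=e^{-\varepsilon}\max_{j\in X_S}Q_j(y),\qquad z=1-\sum_y m(y).$$
Every $Q_j(y)$ lies in $[m(y),e^\varepsilon m(y)]$, and one of them equals the upper end. Hence $\sum_jQ_j(y)\ge(s+a)m(y)$. Summing over $y$, and also using $m\ge e^{-\varepsilon}Q_1$, gives
$$\frac a{s+a}\le z\le1-e^{-\varepsilon}.\tag{1}$$
We can therefore write
$$Q_j=m+zD_j,\tag{2}$$
where each $D_j$ is a probability distribution.

The **canonical extension** $Q^+$ acts as follows. A sensitive input $j$ is perturbed by $Q_j$. A non-sensitive input $x$ yields each $y\in Y$ with probability $m(y)$, and it is disclosed with the remaining probability $z$.

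**Theorem 1.** *The mechanism $Q^+$ is $\varepsilon$-ULDP. Every $\varepsilon$-ULDP mechanism $W$ that agrees with $Q$ on $X_S$ is a post-processing of $Q^+$.*

*Proof.* Take $Y_P=Y$ and let $Y_I$ be the set of disclosures. Under every input, the probability of $y\in Y$ lies in $[m(y),e^\varepsilon m(y)]$. This proves privacy.

Each $y\in Y$ can arise from a sensitive input, so it is a protected output of $W$. Thus $W_x\ge m$ for all $x$. To obtain $W$ from $Q^+$, keep the outputs in $Y$ and replace a disclosed $x$ by a draw from $(W_x-m)/z$. □

In particular, no ULDP mechanism that GLUTF builds from $Q$ is more informative than $Q^+$.

### 3.2 Aggregation

A *relabeling* is a map $h:X\to X_S$ that fixes $X_S$ pointwise. For $v\in\mathbb R^d$, put $h_*v=\sum_xv_xe_{h(x)}$. To **replay** the reports under $h$, the server keeps each protected report and replaces each disclosed $x$ by an independent draw from that user's distribution $D_{h(x)}$.

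**Lemma 1.** *For each fixed $h$, the replayed reports have the law of the LDP reports on the data $h(x_1),\dots,h(x_n)$. The target vector for these data is $h_*c$.*

*Proof.* Condition on the data and the public coins. The replayed reports are independent. A user holding $x\in X_N$ contributes a report with law $m+zD_{h(x)}=Q_{h(x)}$, and the other reports are unchanged. Relabeling maps both an empirical distribution and a sampling law $c$ to $h_*c$. □

We next choose relabelings that nearly preserve distances on average. Let $\gamma=\frac{s-1}{s+1}$.

**Lemma 2.** *There is a distribution $\mu$ on fewer than $2sd$ relabelings under which each $h(x)$, $x\in X_N$, is uniform, and distinct $x,x'\in X_N$ collide with probability $\frac2{s+1}$. For every $\delta\in\mathbb R^d$ with zero sum,*
$$E_\mu\|h_*\delta\|^2\ge\gamma\|\delta\|^2.$$

*Proof.* Let $r$ be the power of two with $s/2<r\le s$, so that $1/r\le\frac2{s+1}$. Identify $X_N$ with a subset of a field $\mathbb F$ of characteristic two, where $d\le|\mathbb F|<2d$. Let $\lambda:\mathbb F\to\{0,\dots,r-1\}$ read $\log_2r$ fixed coordinates in an $\mathbb F_2$-basis. Put
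$$h(x)=1+\big((\lambda(wx)+j)\bmod s\big),$$
where $j$ is uniform modulo $s$ and independent of $w\in\mathbb F$.

Each $h(x)$ is uniform. The collision probability is $1/r$ if $w$ is uniform, and it is $1$ if $w=0$. A mixture of these two choices gives $\frac2{s+1}$.

The vectors $e_{h(x)}-u$, $x\in X_N$, have mean zero and satisfy
$$E_\mu\langle e_{h(x)}-u,\,e_{h(x')}-u\rangle=\Pr[h(x)=h(x')]-\frac1s=\gamma\Big(\mathbb 1\{x=x'\}+\frac1s\Big).\tag{3}$$
With $\sigma=\sum_{x\in X_N}\delta_x$, we have
$$h_*\delta=(\delta_S+\sigma u)+\sum_{x\in X_N}\delta_x(e_{h(x)}-u).\tag{4}$$
Consequently,
$$E_\mu\|h_*\delta\|^2=\|\delta_S+\sigma u\|^2+\gamma\big(\|\delta_N\|^2+\sigma^2/s\big).$$
Since $\delta_S+\sigma u$ is orthogonal to $u$, the same expression with $\gamma$ replaced by $1$ equals $\|\delta\|^2$. □

**Algorithm 1: Aggregation by replay**

*Input:* the reports of the canonical extensions, and the LDP decoder $f$.

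1. For each $h$ in the support of $\mu$, replay the reports under $h$ and apply $f$. Call the result $F_h\in\mathbb R^s$.
2. For $x\in X_N$, set $t_x=E_\mu[F_h(h(x))]-\frac1s$.
3. For $x\in X_N$, output $\hat c_x=\frac1\gamma\big(t_x-\frac1d\sum_{x'\in X_N}t_{x'}\big)$.
4. For $j\in X_S$, output $\hat c_j=E_\mu[F_h(j)]-\frac1s\sum_{x\in X_N}\hat c_x$.

Given an LDP protocol $\Pi$, let $\Pi^+$ consist of the canonical extensions of its mechanisms and Algorithm 1.

**Theorem 2 (Main theorem).** *For all $n\ge1$, $2\le s<d$, $\varepsilon>0$ and every non-interactive $\varepsilon$-LDP protocol $\Pi$, the protocol $\Pi^+$ is $\varepsilon$-ULDP and*
$$R(\Pi^+)\le\frac{s+1}{s-1}\,R(\Pi).$$
*More precisely, on each input the MSE of $\Pi^+$ is at most $\frac{s+1}{s-1}$ times the $\mu$-average of the MSE of $\Pi$ on the relabeled inputs. If $\Pi$ is unbiased, so is $\Pi^+$.*

*Proof.* Privacy follows from Theorem 1.

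We first check that $\hat c$ minimizes $E_\mu\|F_h-h_*v\|^2$ over all $v$ with sum one. Decompose $h_*v$ as in (4). Its two parts are orthogonal in $L^2(\mu;\mathbb R^s)$ and can be optimized separately. The best constant part is $E_\mu F_h$, which gives step 4. By (3), the normal equations for the other part are
$$\gamma\big(I+\mathbf 1\mathbf 1^{\top}/s\big)v_N=t.$$
In dimension $d-s$, the inverse of $I+\mathbf 1\mathbf 1^\top/s$ is $I-\mathbf 1\mathbf 1^\top/d$. This gives step 3.

It follows that $h\mapsto h_*(\hat c-c)$ is the orthogonal projection of $h\mapsto F_h-h_*c$ onto the subspace of functions $h\mapsto h_*\delta$ with $\sum_x\delta_x=0$. For every realization of the reports and replays, Lemma 2 therefore gives
$$\gamma\|\hat c-c\|^2\le E_\mu\|h_*(\hat c-c)\|^2\le E_\mu\|F_h-h_*c\|^2.$$
Now take expectations. By Lemma 1, $E\|F_h-h_*c\|^2$ is the MSE of $\Pi$ on the input relabeled by $h$. The dependence between different replays plays no role.

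Finally, $\hat c-c$ is a fixed linear function of the errors $F_h-h_*c$. These have mean zero when $\Pi$ is unbiased. □

**Corollary 1.** *For all $n\ge1$, $2\le s<d$ and $\varepsilon>0$,*
$$R_L(n,s,\varepsilon)\le R_U(n,d,s,\varepsilon)\le\frac{s+1}{s-1}R_L(n,s,\varepsilon).$$
*The same holds when both infima range over all non-interactive protocols.*

For example, with $s=101$, any number of non-sensitive values costs at most $2\%$. Relabeling never enlarges the support of $c$, so guarantees for sparse inputs transfer with the same factor.

### 3.3 Limits of Transformations

Call a transformation *conservative* if it keeps the mechanisms on $X_S$ and returns the original estimate whenever all reports lie in the original output sets. Ours is conservative: without disclosures all $F_h$ coincide, and so $t=0$.

**Theorem 3.** *Fix $s\ge2$. No transformation guarantees a risk ratio below $\frac s{s-1}$ for all $n,d,\varepsilon$ and all protocols. No conservative transformation guarantees a ratio below $\frac{s+1}{s-1}$.*

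*Proof.* Start from any LDP protocol with risk at most $1-1/s$, such as one that always outputs $u$. Every ULDP mechanism satisfies $W_x\ge e^{-\varepsilon}W_1$. Hence the law of the reports when everyone holds $x$ is at least $e^{-n\varepsilon}$ times their law when everyone holds $1$.

For every vector $v$, we have $\frac1d\sum_x\|v-e_x\|^2\ge1-1/d$. So every ULDP protocol has risk at least $e^{-n\varepsilon}(1-1/d)$.

For a conservative transformation, let everyone hold the same $x\in X_N$. With probability at least $e^{-n\varepsilon}$, the estimate is supported on $X_S$ and sums to one. Its squared error is then at least $1+1/s$.

Letting $n\varepsilon\to0$ and $d\to\infty$ proves both claims. □

These examples have very small $n\varepsilon$. Section 4 shows that the loss can disappear in other regimes.

### 3.4 Maximum Error

**Theorem 4.** *Suppose a non-interactive $\varepsilon$-LDP protocol has $E\|\hat c-c\|_\infty\le\alpha$ on every input. Then its canonical extensions admit a decoder with $E\|\hat c-c\|_\infty\le\frac{s+1}{s-1}\alpha$ on every input over $X$. The original estimates need not sum to one.*

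*Proof.* Let $\mu_0$ be uniform on all relabelings, and let $h_j$ send all of $X_N$ to $j$. Define $F_h$ by replay. For $x\in X_N$, set
$$\hat c_x=\frac{sE_{\mu_0}F_h(h(x))-1}{s-1},\qquad \hat\theta=\frac{\sum_jF_{h_j}(j)-1}{s-1},\qquad \hat c_S=E_{\mu_0}F_h-\hat\theta u.$$
These formulas are exact when $F_h=h_*c$, because
$$sE_{\mu_0}(h_*c)(h(x))=1+(s-1)c_x,\qquad\sum_j(h_{j*}c)(j)=1+(s-1)\theta,\qquad E_{\mu_0}h_*c=c_S+\theta u.$$
Let $A$ be the $\mu_0$-average of $\|F_h-h_*c\|_\infty$, and let $B$ be its average over $h_1,\dots,h_s$. The error is at most $\frac s{s-1}A$ on $X_N$ and at most $A+\frac B{s-1}$ on $X_S$. Both bounds are at most $\frac{sA+B}{s-1}$. Lemma 1 gives $EA\le\alpha$ and $EB\le\alpha$. □

## 4 Exactly Lossless Transformations

Replay adds randomness at the server. Removing that randomness can save more error than the non-sensitive coordinates contribute. This section keeps the mechanism $Q^+$ and changes only the decoder.

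### 4.1 Linear Decoders

A *linear unbiased decoder* has the form $\frac1n\sum_i\varphi(y_i)$, where $E_{Q_j}\varphi=e_j$ for all $j\in X_S$. Every pure mechanism has one. Define the *effective size* of $Q$ by
$$k=\frac{sz}{a(1-z)}.$$
By (1), $1\le k\le s$. Randomized response has $k=1$.

**Theorem 5.** *Let $\Pi$ be a homogeneous $\varepsilon$-LDP protocol with mechanism $Q$ and a linear unbiased decoder. If $k\ge1+2/s$, then for all $n$ and $d$ the mechanism $Q^+$ has a linear unbiased decoder with risk at most $R(\Pi)$.*

*Proof.* As in Section 2.3, assume that each $\varphi(y)$ sums to one. Let $\varphi_0$ be the mean of $\varphi$ under $m/(1-z)$. Extend $\varphi$ to disclosures by
$$\varphi(x)=\varphi_0+(e_x-\varphi_0)/z.$$
For $x\in X_N$, let $D_x$ be the point mass on the disclosure of $x$. Then every $x\in X$ satisfies $Q^+_x=m+zD_x$ and $E_{D_x}\varphi=\varphi_0+(e_x-\varphi_0)/z$. So the extended decoder is unbiased.

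Put $V_x=\mathrm{Var}_{Q^+_x}\varphi$. The law of total variance gives
$$V_x=\sum_ym(y)\|\varphi(y)-\varphi_0\|^2+\frac{1-z}z\|e_x-\varphi_0\|^2+z\,\mathrm{Var}_{D_x}\varphi.$$
Let $\bar V$ and $\bar w$ be the averages of $V_j$ and $\mathrm{Var}_{D_j}\varphi$ over $j\in X_S$. Since $\varphi_0$ is supported on $X_S$ and sums to one,
$$z(V_x-\bar V)=\frac{2(1-z)}s-z^2\bar w\qquad(x\in X_N).\tag{5}$$

We now bound $\bar w$ from below. Put $\bar D=\frac1s\sum_{j\in X_S}D_j$ and $\zeta=\varphi-E_{\bar D}\varphi$. Then
$$E_{\bar D}\|\zeta\|^2=\bar w+\frac{s-1}{sz^2},\qquad\sum_{j,y}\big(D_j(y)-\bar D(y)\big)\zeta_j(y)=\frac{s-1}z.$$
Moreover, $\max_jD_j=am/z$. Summing over the support of $\bar D$, we get
$$\sum_{j,y}\frac{(D_j(y)-\bar D(y))^2}{\bar D(y)}\le s\sum_y\max_jD_j(y)-s=\frac{s(s-k)}k.$$
The Cauchy–Schwarz inequality now shows that $k<s$ and
$$z^2\bar w\ge\frac{(s-1)^2k}{s(s-k)}-\frac{s-1}s=\frac{(s-1)(k-1)}{s-k}\ge k-1\ge\frac2s.$$
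By (5), $V_x\le\bar V-2/s$ for every $x\in X_N$.

Let $c'=c_S+\theta u$. We have shown that
$$\sum_{x\in X}c_xV_x\le\sum_{j\in X_S}c'_jV_j-\frac{2\theta}s.\tag{6}$$
In the frequency model, the left side is $n$ times the MSE, and the right side is at most $\max_jV_j=nR(\Pi)$.

In the sampling model, $n$ times the MSE is $\sum_xc_xV_x+1-\|c\|^2$. Since $\|c'\|^2-\|c\|^2\le2\theta/s$, inequality (6) bounds this by $n$ times the MSE of $\Pi$ at $c'$. □

### 4.2 Minimax Decoders

Theorem 5 does not compare minimax risks, because minimax decoders need not be linear or unbiased. The next result compares them without computing either risk.

**Theorem 6.** *Consider homogeneous protocols in the sampling model, and fix $s\ge2$ and $\varepsilon>0$.*

*(a) If $e^{2\varepsilon}<(s-1)(s-2)/2$, there is $n_0=n_0(s,\varepsilon)$ such that*
$$R_U(n,d,s,\varepsilon)=R_L(n,s,\varepsilon)\qquad\text{for all }n\ge n_0\text{ and all }d>s.$$

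*(b) If $e^{2\varepsilon}>(s-1)(s-2)/2$, then $\liminf_{n\to\infty}R_U/R_L>1$ for every $d>s$.*

The proof is in Appendix A. For (a), we move the given decoder toward a linear one, by an amount that grows with the number of disclosures. We then subtract the replay noise of the linear decoder. Every resulting error term is bounded by a multiple of $\theta$, which is why the comparison is exact. Part (b) concerns only the leading constant, which [5] expresses as a saddle value. We include a direct proof of it.

## 5 Mechanism Instantiation

We check the hypothesis of Theorem 5 for the three families transformed in [3].

**Subset Selection (SS)** [7, 8]. With subsets of size $t<s$, we have $\sum_ym(y)=s/(s+at)$. Hence $k=t$.

**Unary Encoding (UE)** [4]. Let the bit probabilities be $p^*>q^*$, with $\frac{p^*(1-q^*)}{q^*(1-p^*)}=e^\varepsilon$. Then $m$ is at most $\frac{1-p^*}{1-q^*}$ times the law of $s$ independent Bernoulli$(q^*)$ bits. Hence $z/(1-z)\ge aq^*$ and $k\ge sq^*$. The optimized version (OUE) has $q^*=1/(e^\varepsilon+1)$.

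**Local Hashing (LH)** [4]. With $g$ buckets, $\sum_ym(y)\le g/(g+a)$. Hence $k\ge s/g$.

Since $\frac s{s-2}\ge1+\frac2s$ for $s>2$, we obtain the following conditions.

| Mechanism | Effective size | Risk does not increase when |
|---|---|---|
| SS with size $t<s$ | $k=t$ | $t\ge2$ |
| OUE | $k\ge s/(e^\varepsilon+1)$ | $s\ge e^\varepsilon+3$ |
| LH with $g$ buckets | $k\ge s/g$ | $s\ge g+2$ |

**Non-sensitive coordinates.** The uUE mechanism of [3] estimates a non-sensitive frequency with variance $c_xs/(na)$ in the frequency model. For OUE, the decoder of Theorem 5 has variance $c_x\frac{1-z}{nz}\le c_x\frac{e^\varepsilon+1}{na}$ on that coordinate. The factor $s$ is thus replaced by $e^\varepsilon+1$.

**Communication cost.** The extension $Q^+$ has $|Y|+d-s$ outputs. GLUTF uses up to $|Y|(d-s)$ additional outputs.

**Maximum error.** For $\varepsilon\le1$, RAPPOR has expected maximum error $O\big(\sqrt{\log s/(n\varepsilon^2)}\big)$ in the frequency model [9, Theorem 6]. Theorem 4 gives the same order over all $d$ coordinates, with no dependence on $d$.

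## 6 Related Work

Murakami and Kawamoto [2] introduced ULDP. Their uRR mechanism is the canonical extension of randomized response. Acharya et al. [10] studied the closely related high-low model under $\ell_1$ loss, where the error does depend on $d$. The goal of a general LDP-to-ULDP transformation comes from He et al. [3].

The closest work is that of Yoon et al. [5]. Theorem 1 is a mechanism-by-mechanism form of their reduction to extremal ULDP mechanisms, which builds on [11]. For optimal block designs in the sampling model, their schemes already attain the risk given by Theorem 5. Our theorem covers arbitrary mechanisms and linear unbiased decoders subject to one scalar condition. To our knowledge, Theorems 2, 4 and 6(a) have no earlier counterpart.

Under LDP, Ye and Barg [12] found the asymptotic minimax constant, and Lemma 3 below is a stability version of their bound. Pan [13] gives finite-sample optimality results based on the Cramér–Rao bound for unbiased estimators. Nam, Park and Lee [14] reduce finite-sample optimization over LDP channels to a polytope.

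Several of our tools are familiar. Decomposition (2) is of the same kind as the privacy blanket of Balle et al. [15]. Recovering frequencies from hashed histograms goes back to CountSketch [16], and Lemma 2 adapts universal hashing [17]. In local hashing [4], each user hashes once before reporting. Here the server hashes after collection, and reuses the same reports for the whole family.

## 7 Conclusion

Every non-interactive LDP frequency estimation protocol on $s\ge2$ values extends to any number of non-sensitive values, at a cost of at most $\frac{s+1}{s-1}$ in worst-case MSE. For homogeneous protocols on i.i.d. data, the minimax cost is exactly zero when $e^{2\varepsilon}<(s-1)(s-2)/2$ and $n$ is large enough.

Some questions remain open. The best factor for unrestricted transformations lies between $\frac s{s-1}$ and $\frac{s+1}{s-1}$. We have not made $n_0$ explicit or settled the boundary case of Theorem 6. Replay also does not apply to interactive protocols, whose later mechanisms would depend on the relabeling.

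## Appendix A: Proof of Theorem 6

All protocols here are homogeneous, the data are i.i.d., and $s$ and $\varepsilon$ are fixed.

### A.1 Nearly Optimal LDP Mechanisms

The Fisher information of a mechanism $W$ at an interior distribution $c^0$ is the quadratic form
$$J(v)=\sum_y\frac{(\sum_xv_xW_x(y))^2}{\sum_xc^0_xW_x(y)}$$
on vectors with zero sum. Traces and inverses are taken on this subspace.

We use the following uniform form of the van Trees inequality [5, Eqs. (41)–(42)]. There are $\delta_n\to0$ and $N$, depending only on $c^0$, such that for $n\ge N$ every protocol with mechanism $W$ and risk $R$ satisfies
$$nR\ge\operatorname{tr}\big((1+\delta_n)J+\delta_nI\big)^{-1}.\tag{7}$$

For an LDP mechanism $Q$, put $q=\frac1s\sum_jQ_j$, and define the score by $\eta_j(y)=Q_j(y)/q(y)-1$. Then $E_q\eta=0$, and the Fisher information at $u$ is $J=E_q[\eta\eta^\top]$.

Since $(Q_j(y))_j\in[m(y),e^\varepsilon m(y)]^s$, the score lies in the convex hull of the vectors
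$$\eta^A=\frac{a(s\mathbf 1_A-|A|\mathbf 1)}{s+a|A|},\qquad A\subseteq X_S.$$
For $|A|=t$, the squared norm of $\eta^A$ is
$$\kappa_t=\frac{sa^2t(s-t)}{(s+at)^2}.$$
Let $\kappa=\max_t\kappa_t$, and call $A$ *optimal* if $\kappa_{|A|}=\kappa$. By strict convexity, $\|\eta\|^2\le\kappa$ on the hull, with equality only at the optimal $\eta^A$.

The derivative of $\kappa_t$ in $t$ has the sign of $s-t(a+2)$, so $\kappa_t$ is unimodal. Expanding shows that $\kappa_2-\kappa_1$ has the sign of $(s-1)(s-2)-2e^{2\varepsilon}$. Thus in case (a) every optimal set has at least two elements. In case (b) the optimal sets are exactly the singletons.

Put $M=(s-1)^2/\kappa$. If $J$ is invertible, define
$$\varphi=u+J^{-1}\eta.\tag{8}$$
This decoder is unbiased, because $E_{Q_j}\eta=E_q[\eta\,\eta_j]=J(e_j-u)$. It also satisfies $\|\varphi-u\|^2\le\kappa/\lambda_{\min}(J)^2$. For SS with an optimal subset size, symmetry gives $J=\frac\kappa{s-1}I$. Hence $R_L\le M/n$.

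**Lemma 3.** *Consider LDP protocols with risks $R_n\le(M+o(1))/n$, along any infinite set of $n$. Then $nR_n\to M$ and $J\to\frac\kappa{s-1}I$. The distance from $\eta$ to the set of optimal $\eta^A$ tends to zero in $q$-probability.*

*Proof.* The matrix $(1+\delta_n)J+\delta_nI$ has trace at most $\kappa+o(1)$. By (7), its inverse has trace at most $(s-1)^2/\kappa+o(1)$. Every limit point of its $s-1$ eigenvalues therefore attains equality in the arithmetic–harmonic mean inequality. So all eigenvalues tend to $\kappa/(s-1)$, and (7) gives $nR_n\to M$.

Finally, $E_q\|\eta\|^2=\operatorname{tr}J\to\kappa$. The last claim follows because the hull is compact. □

We also need the continuous function $b(\eta)=1-e^{-\varepsilon}\max_j(1+\eta_j)$. With $\bar D=\frac1s\sum_jD_j$, it satisfies
$$qb=q-m=z\bar D,\qquad z=E_qb,\qquad\frac a{s+a}\le b\le1.$$
For nonempty $A$, we have $b(\eta^A)=\frac{a|A|}{s+a|A|}$.

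### A.2 Proof of Part (a)

The hypothesis implies $s\ge4$. Suppose the claim fails. Then for infinitely many $n$ there are $d_n>s$ and an LDP protocol $(Q,f)$ whose risk $R$ satisfies
$$R<R_U(n,d_n,s,\varepsilon),\qquad R\le(M+o(1))/n.$$
For large $n$, we construct a decoder for $Q^+$ with risk at most $R$. This is a contradiction.

Below, $C$ denotes constants that depend only on $s$ and $\varepsilon$. All $o(\cdot)$ terms are uniform in $d$ and $c$. By averaging and projecting, we may assume that $f$ is deterministic and takes values in the simplex.

**The replay variance.** By Lemma 3, $nR\to M$, and the function (8) satisfies $\|\varphi-u\|^2\le M+o(1)$. Put
$$\zeta=\varphi-E_{\bar D}\varphi,\qquad\omega=E_{\bar D}\|\zeta\|^2.$$
Note that $\|\zeta\|\le C$.

Let $t_0\ge2$ be the least size of an optimal set, and let $\beta=\frac{at_0}{s+at_0}$. By Lemma 3, $b\ge\beta-o(1)$ with $q$-probability tending to one. Hence $z\ge\beta-o(1)$, and
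$$z\omega=E_q[b\|\zeta\|^2]\ge\beta\,\mathrm{Var}_q\varphi-o(1)=\beta M-o(1),$$
where we used $\mathrm{Var}_q\varphi=\operatorname{tr}J^{-1}$. Since $\beta^2M=\frac{t_0(s-1)^2}{s(s-t_0)}\ge2$, we obtain
$$z^2\omega\ge2-o(1).\tag{9}$$

**The decoder.** Let $I_i$ indicate that user $i$ disclosed. Let $K=\sum_iI_i$, and let $K_x$ count the disclosures of $x$. Replace each disclosure by an independent draw from $\bar D$, and call the resulting reports $\mathbf y=(y_1,\dots,y_n)$. The pairs $(I_i,y_i)$ are i.i.d., and $\mathbf y$ has the law of the LDP reports under $c'=c_S+\theta u$.

Fix a constant $L\ge2$, to be chosen later, and let $n\ge L^2$. Put $\rho=1-L/n$ and define
$$\psi=\rho^K,\qquad f_0=\frac1n\sum_i\varphi(y_i),\qquad\xi=\frac1n\sum_iI_i\zeta(y_i),$$
$$G=\psi f(\mathbf y)+(1-\psi)f_0-\xi.$$
The decoder outputs
$$\hat c_S=G-\frac K{nz}u,\qquad\hat c_x=\frac{K_x}{nz}\quad(x\in X_N).$$

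If $\theta=0$, the output is $f(\mathbf y)$ and the MSE is at most $R$. So let $\theta>0$. The vector $G-c'$ is orthogonal to $u$. The counts $K$ and $K_x$ are binomial with means $nz\theta$ and $nzc_x$. Therefore
$$E\|\hat c-c\|^2\le E\|G-c'\|^2+\Big(1+\frac1s\Big)\frac\theta{nz}.\tag{10}$$
Expanding the square gives $\|G-c'\|^2=T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=\psi\|f-c'\|^2+(1-\psi)\|f_0-c'\|^2,\\
T_2&=\|\xi\|^2-2\langle\xi,f_0-c'\rangle,\\
T_3&=-\psi(1-\psi)\|f-f_0\|^2-2\psi\langle\xi,f-f_0\rangle.
\end{aligned}$$

Given $\mathbf y$, the $I_i$ are independent Bernoulli variables with means
$$\pi_i=\frac{\theta\,b(\eta(y_i))\,q(y_i)}{\sum_jc'_jQ_j(y_i)}\in[\theta/C,\,C\theta].$$
The bounds follow from LDP and the bounds on $b$. Also, $E\pi_i=\theta z$ and $E[\pi_i\zeta(y_i)]=E[I_i\zeta(y_i)]=0$. Write
$$\bar\psi=E[\psi\mid\mathbf y]=\prod_i(1-L\pi_i/n).$$

**The term $T_1$.** Let $\tau=e^{-L\theta z}$. We always have $|\bar\psi-\tau|\le CL\theta$. Hoeffding's inequality, applied to the variables $\pi_i/\theta$, shows that
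$$\Big|\frac1n\sum_i\pi_i-\theta z\Big|\le\theta n^{-1/4}$$
except with probability at most $2e^{-\sqrt n/C}$. When this inequality holds,
$$|\bar\psi-\tau|\le|\log\bar\psi+L\theta z|\le L\theta n^{-1/4}+CL^2\theta^2/n=o(\theta).$$
The two squared errors in $T_1$ are functions of $\mathbf y$ and are bounded by $C$. Their means are at most $R$ and $(M+o(1))/n$, respectively. Hence
$$ET_1\le\tau R+(1-\tau)\frac{M+o(1)}n+o(\theta/n)\le R+o(\theta/n).$$
The last step uses $1-\tau\le L\theta$ and $nR\to M$.

**The term $T_2$.** The vectors $I_i\zeta(y_i)$ are independent and centered. They satisfy
$$E\|I_i\zeta(y_i)\|^2=E\langle I_i\zeta(y_i),\varphi(y_i)-c'\rangle=\theta z\omega.$$
Therefore $ET_2=-\theta z\omega/n$.

**The term $T_3$.** Define
$$\tilde\pi_i=\frac{\rho\pi_i}{1-L\pi_i/n}\in[\rho\pi_i,\pi_i],\qquad w=\frac1n\sum_i\tilde\pi_i\zeta(y_i),\qquad\Lambda=\frac Ln\sum_i\tilde\pi_i.$$
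Conditional independence gives $E[\psi\xi\mid\mathbf y]=\bar\psi w$ and
$$E[\psi(1-\psi)\mid\mathbf y]=\bar\psi\Big(1-\prod_i(1-L\tilde\pi_i/n)\Big)\ge\bar\psi(1-e^{-\Lambda}).$$
Also $\bar\psi\le e^{-\Lambda}$. Completing the square in $f-f_0$, which is a function of $\mathbf y$, yields
$$E[T_3\mid\mathbf y]\le\frac{\bar\psi\|w\|^2}{1-e^{-\Lambda}}\le\frac{\|w\|^2}{e^\Lambda-1}\le\frac{\|w\|^2}\Lambda.$$
Since $\rho\ge1/2$, we have $\Lambda\ge L\theta/C$.

The vector $w$ is within distance $CL\theta/n$ of $\frac1n\sum_i\pi_i\zeta(y_i)$. The latter is an average of independent centered vectors of norm at most $C\theta$. As $n\ge L^2$, it follows that $E\|w\|^2\le C\theta^2/n$. Thus
$$ET_3\le\frac{C_0\theta}{Ln},$$
where $C_0$ depends only on $s$ and $\varepsilon$.

**Combining the terms.** Substituting the three bounds into (10), we get
$$E\|\hat c-c\|^2\le R+\frac\theta n\Big(-\frac{z^2\omega-1-1/s}z+\frac{C_0}L+o(1)\Big).$$
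By (9), $s\ge4$ and $z\le1$, the first term in parentheses is at most $-1/2$ for large $n$. Choose $L=\max(2,4C_0)$. Then for large $n$ the MSE is at most $R$ for every $c$, which is the required contradiction. □

### A.3 Proof of Part (b)

Fix $d>s$. Since $R_L\le M/n$, it suffices to rule out ULDP protocols with risk at most $(M+o(1))/n$ along an infinite set of $n$. By Theorem 1, we may assume that their mechanisms have the form $Q^+$. Their restrictions to $X_S$ satisfy the hypothesis of Lemma 3.

The score therefore concentrates near the vectors $\eta^{\{j\}}=\frac{as}{s+a}(e_j-u)$. Since $E_q\eta=0$, each of them has limiting weight $1/s$. So the law of $\eta$ converges to the score law of randomized response.

Let $c^0$ be uniform on $X$. Put $\ell_j=1+\eta_j$ for $j\in X_S$, and $\ell_x=1-b(\eta)$ for $x\in X_N$. The Fisher information of $Q^+$ at $c^0$ is
$$J^+(v)=E_q\Big[\frac{\langle v,\ell\rangle^2}{\langle c^0,\ell\rangle}+d\,b(\eta)\|v_N\|^2\Big].$$
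The integrand is bounded and continuous in $\eta$. Hence $J^+$ converges to the Fisher information of the canonical extension of randomized response.

That mechanism has output law $p=(\mathbf 1_{X_S}+ac)/(s+a)$ on $d$ outputs. Its inverse Fisher information is therefore $(s+a)^2/a^2$ times the multinomial covariance $\operatorname{diag}(p)-pp^\top$. At $c^0$, the trace equals
$$\frac{(s+a)^2}{a^2}\big(1-\|p\|^2\big)=M+\frac2a\Big(1-\frac sd\Big)+\frac1s-\frac1d>M,$$
where we used $M=\frac{(s-1)(s+a)^2}{sa^2}$ in case (b). By (7), this contradicts the assumed risk bound. □
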